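\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Active Target Defense with a Fast Defender\\ among Walls and Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the active target defense differential game when walls or obstacles restrict the motion of the Target, the Attacker, and the Defender. In the open plane, the critical Target speed found by Garcia, Casbeer, and Pachter for a fast Defender depends on the positions only through the three distances between the agents. We ask whether a slower Target is still captured when these distances are measured along shortest paths. For simple motion and point capture, the answer is yes in every arena of global nonpositive curvature (CAT(0)), and in particular in every polygonal region without holes. The Attacker wins by descending a weighted sum of its two ranges. Conversely, in a polyhedral or complete Riemannian arena that is not CAT(0), the guarantee fails at some position, for every choice of a slow Target and a fast Defender. For polygonal regions we also find the least critical speed compatible with given ratios of the three distances. It is given by one of two formulas, according to whether the region has a hole.
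\end{abstract}

\section{Introduction} \label{sec:intro}
In active target defense an Attacker ($A$) pursues a Target ($T$), which cooperates with a Defender ($D$) that tries to intercept the Attacker. The scenario goes back to Boyell \cite{Boyell76}. Pachter, Garcia, and Casbeer \cite{Pachter14} treated it as a differential game with simple motion and missiles of equal speed. Barriers and capture strategies in the open plane were developed in \cite{Garcia19}, \cite{Liang19}, \cite{Garcia20}. The recent paper \cite{Zhao26} treats a Target confined to flat ground while the missiles fly above it.

The starting point of this paper is the critical Target/Attacker speed ratio of Garcia, Casbeer, and Pachter \cite[Prop.~2]{Garcia15} for a Defender that is $\beta>1$ times as fast as the Attacker. It was obtained from the tangency of two Apollonius circles. Written without coordinates, it reads
\begin{align}
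  \bar\alpha=\frac{|TD|-\beta\,|AT|}{|AD|}.  \label{eq:alphabar}
\end{align}
No heading, angle, or circle appears in \eqref{eq:alphabar}. The formula can be evaluated in a harbor, on a road network, or on a curved surface, using the lengths of shortest paths. It is natural to ask where it remains true that a Target slower than $\bar\alpha$ is captured. The answer is not obvious, because a wall obstructs all three agents.

Several methods are available for games with obstacles. Fisac and Sastry \cite{Fisac15} solve a pursuit-evasion-defense game numerically through Hamilton--Jacobi--Isaacs inequalities. Oyler, Kabamba, and Girard \cite{Oyler16} analyze the Prey, Protector, and Predator Game with dominance regions, that is, by comparing arrival times at each point. Such a comparison can certify that the Target survives. It does not certify capture against a maneuvering opponent: Huang \textit{et al.} \cite{Huang25} showed that, among obstacles, a pursuer cannot always confine an evader to its initial dominance region. Yan \textit{et al.} \cite{Yan24} give sufficient winning conditions among polygonal obstacles when the protected region is stationary.

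A separate line of work studies two-agent pursuit in CAT(0) spaces; see Alexander, Bishop, and Ghrist \cite{ABG} and Bramson, Burdzy, and Kendall \cite{BBK}. The idea of using Reshetnyak's majorization theorem in a pursuit problem is taken from that work. Jun \cite{Jun18} studied pursuit curves in these spaces as time-dependent gradient curves.

In this paper we observe that \eqref{eq:alphabar} is the equality case of Ptolemy's inequality, and we obtain the following results. In every CAT(0) arena the Attacker captures any Target slower than $\bar\alpha$, using sampled positions only, and it keeps an explicit distance from the fast Defender (Theorem \ref{th:capture}). Thus no arrangement of walls that leaves a planar region simply connected can save such a Target. Among polyhedral and complete Riemannian arenas, this guarantee for a single pair of speeds $\alpha<1<\beta$ characterizes the CAT(0) ones (Theorem \ref{th:converse}). In a polygonal region with a hole, the best guarantee that depends only on the ratios of the three distances is obtained by replacing the denominator of \eqref{eq:alphabar} with $|TD|+|AT|$ (Theorem \ref{th:holes}). To our knowledge, these are the first sharp closed-form capture guarantees for this game among obstacles.

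The relation between Ptolemy's inequality and curvature is well studied. The inequality holds in CAT(0) spaces \cite{FLS}. Converses are known for Riemannian manifolds \cite{BFW}, for simplicial complexes \cite{BMW}, and, by a recent theorem of Xu \cite{Xu26}, for all locally compact geodesic spaces. These results concern fixed quadruples of points and do not supply a strategy; Example 2 shows that the difference matters. They also assume the inequality for all quadruples, whereas a fixed pair of speeds tests only special ones. We use Xu's theorem once, to extend the characterization to all arenas in a rescue game in which slow Defenders are also admitted (Theorem \ref{th:rescue}).

Section \ref{sec:game} formulates the game, and Section \ref{sec:plane} revisits the open plane. The capture strategy is given in Section \ref{sec:capture} and the converse results in Section \ref{sec:converse}. Section \ref{sec:examples} contains examples and Section \ref{sec:concl} concludes.

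\section{Differential Game} \label{sec:game}
An \textit{arena} is a metric space $X$ whose closed balls are compact and in which any two points $x,y$ are joined by a shortest path, of length equal to their distance $|xy|$. The agents have simple motion. Their paths $A(t)$, $T(t)$, $D(t)$ in $X$ have speeds at most $1$, $\alpha$, and $\beta$, respectively. Unless stated otherwise,
\begin{align}
  0<\alpha<1<\beta. \nonumber
\end{align}
A \textit{position} is a triple of distinct initial points $A,T,D$. We write
\begin{align}
  &R=|AT|, \qquad r=|AD|, \qquad L=|TD|, \nonumber\\
  &\kappa=\frac{\beta R+\alpha r}{L}.  \label{eq:kappa}
\end{align}
Then $\alpha<\bar\alpha$ is equivalent to $\kappa<1$. The triangle inequality gives $\bar\alpha<1$, and it gives $\kappa>\alpha$ whenever $\beta>\alpha$.

The Attacker wins if $A(t)=T(t)$ at some time $t$ and $A(s)\neq D(s)$ for all $s\leq t$. It can \textit{force capture} if it has a nonanticipative strategy that wins against all paths of $T$ and $D$. Nonanticipative means that its path up to any time depends only on the other two paths up to that time. The \textit{critical speed ratio} $\alpha^*$ of a position is the supremum of the $\alpha\in(0,1)$ for which the Attacker can force capture, or $0$ if there are none. Since the speeds are upper bounds, it can force capture for every $\alpha<\alpha^*$.

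A point $I$ is a \textit{rendezvous point} if
\begin{align}
  t_I:=\max\{|TI|/\alpha,\ |DI|/\beta\}<|AI|.  \label{eq:rendezvous}
\end{align}
If such a point exists, the Attacker cannot force capture. Indeed, let $T$ and $D$ run to $I$ and wait there. A meeting of $A$ and $T$ at a time $t\leq t_I$ would give $|AI|\leq t+\alpha(t_I-t)\leq t_I$. After time $t_I$ the Attacker cannot meet $T$ without meeting $D$.

An arena is \textit{CAT(0)} if the distance between two points on a triangle of shortest paths never exceeds the distance between the corresponding points on the planar triangle with the same side lengths. A \textit{polyhedral arena} is a connected, locally finite complex of Euclidean simplices of finitely many shapes, with the shortest path distance. Examples are finite road networks, triangulated terrains, and the free space in a room with polyhedral obstacles. A \textit{polygonal region} is a polyhedral arena that lies in the plane and has nonempty interior.

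We use two classical facts.

\textit{Fact 1 (Reshetnyak's majorization theorem \cite{Reshetnyak}, \cite{AKP}).} Let $x_1,\dots,x_m$ be points of a CAT(0) space $X$, indexed cyclically. There are points $\bar x_1,\dots,\bar x_m\in\mathbb{R}^2$ and a $1$-Lipschitz map $\Phi:\mathbb{R}^2\to X$ such that $\Phi(\bar x_i)=x_i$ and $|\bar x_i\bar x_{i+1}|=|x_ix_{i+1}|$ for all $i$.

The theorem is usually stated with $\Phi$ defined on a convex, possibly degenerate, polygon. Composing with the nearest point projection onto that polygon gives the form above.

\textit{Fact 2 \cite[Thm.~II.5.4]{BH}.} The link of a simplex is the spherical complex of unit directions normal to it. A complex satisfies the \textit{link condition} if the links of its vertices are CAT(1), the spherical analogue of CAT(0). For a polyhedral arena the following are equivalent:
\begin{itemize}
\item it is CAT(0);
\item shortest paths are unique;
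\item it satisfies the link condition and is simply connected;
\item it satisfies the link condition and contains no isometrically embedded circle.
\end{itemize}
Moreover, a finite spherical complex that satisfies the link condition and is not CAT(1) contains an isometrically embedded circle of length less than $2\pi$.

In a polygonal region each vertex link is a circle of length $2\pi$ or a disjoint union of arcs and points, so the link condition holds. Hence a simply connected polygonal region is CAT(0), and every other polygonal region contains an isometrically embedded circle.

\section{Critical Speed Ratio in the Open Plane} \label{sec:plane}
In this section and the next we only assume $0<\alpha<\beta$, unless stated otherwise. Ptolemy's inequality states that any four points of the plane satisfy
\begin{align}
  |AI|\,|TD|\leq|AT|\,|DI|+|AD|\,|TI|.  \label{eq:ptolemy}
\end{align}
Equality implies that the points lie on a circle or a line. At the tangency point $I$ of the two Apollonius circles in \cite{Garcia15} we have $|TI|=\bar\alpha|AI|$ and $|DI|=\beta|AI|$. Thus \eqref{eq:alphabar} says that equality holds in \eqref{eq:ptolemy}. We need an explicit expression for this point.

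\begin{proposition} \label{prop:point}
For a position in the plane, let $u$ and $w$ be the unit vectors from $A$ toward $T$ and $D$. Set
\begin{align}
  n=\beta u+\alpha w,\quad \tau=\frac{L}{|n|},\quad I=A+\kappa\tau\frac{n}{|n|}.  \label{eq:I}
\end{align}
Then $|AI|=\kappa\tau$, $|TI|=\alpha\tau$, and $|DI|=\beta\tau$. In particular, $I$ is a rendezvous point if $\kappa>1$.
\end{proposition}
\textit{Proof}. Note that $|n|\geq\beta-\alpha>0$. For unit vectors $e,e'$ and real numbers $a,b$ we have $|ae-be'|=|ae'-be|$. Using this identity twice, together with $\kappa L=\beta R+\alpha r$, we obtain
\begin{align}
  |n|\,|TI|&=\Big|\kappa L\frac{n}{|n|}-R|n|u\Big|=|\kappa Lu-Rn| \nonumber\\
  &=\alpha|ru-Rw|=\alpha|rw-Ru|=\alpha L. \nonumber
\end{align}
In the same way $|n|\,|DI|=|\kappa Lw-rn|=\beta|Rw-ru|=\beta L$. $\square$

The next proposition says that an Attacker of speed $k$ can restore the inequality $\kappa\leq k$ after any move of the other two agents.

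\begin{proposition} \label{prop:plane}
Let $k>\alpha$ and $h>0$. Let $A,T,D,T',D'$ be points of the plane with $T\neq D$ and
\begin{align}
  &\beta|AT|+\alpha|AD|\leq k|TD|, \nonumber\\
  &|TT'|\leq\alpha h,\qquad |DD'|\leq\beta h.  \label{eq:before}
\end{align}
Then there is a point $A'$ such that
\begin{align}
  |AA'|\leq kh,\quad \beta|A'T'|+\alpha|A'D'|\leq k|T'D'|.  \label{eq:after}
\end{align}
\end{proposition}
\textit{Proof}. We may assume $k\neq\beta$. The case $k=\beta$ then follows by letting $k\downarrow\beta$ and taking a limit point of $A'$.

Let $f(x)=\beta|xT'|+\alpha|xD'|$ and $\Omega=\{x: f(x)\leq k|T'D'|\}$. This set is compact and convex, and it contains $T'$. Let $A'$ be its nearest point to $A$. We must show $|AA'|\leq kh$, so we may assume $A\notin\Omega$. We claim that there are a point $I$ and a number $\tau\geq0$ with
\begin{align}
  &|T'I|=\alpha\tau,\qquad |D'I|=\beta\tau, \nonumber\\
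  &|AI|=|AA'|+k\tau.  \label{eq:normal}
\end{align}

If $T'=D'$, then $A'=T'$, and we take $I=T'$ and $\tau=0$. Otherwise $f(A')=k|T'D'|$ with $k\neq\alpha,\beta$, so $A'$ differs from $T'$ and $D'$. Apply Proposition \ref{prop:point} to the position $A',T',D'$, for which $\kappa=k$. Its vector $n$ equals $-\nabla f(A')$, the inward normal of $\Omega$ at $A'$. Therefore $A'-A$ and $I-A'$ are both positive multiples of $n$, and \eqref{eq:normal} follows.

By \eqref{eq:before} and \eqref{eq:normal}, $|TI|\leq\alpha(\tau+h)$ and $|DI|\leq\beta(\tau+h)$. Now \eqref{eq:ptolemy} gives
\begin{align}
  |AI|\,|TD|&\leq(\tau+h)\big(\beta|AT|+\alpha|AD|\big) \nonumber\\
  &\leq k(\tau+h)|TD|. \nonumber
\end{align}
Hence $|AA'|=|AI|-k\tau\leq kh$. $\square$

\section{Capture Strategy} \label{sec:capture}
We first carry Proposition \ref{prop:plane} over to the arena.

\begin{proposition} \label{prop:cat}
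Proposition \ref{prop:plane} holds with the plane replaced by any CAT(0) arena.
\end{proposition}
\textit{Proof}. Apply Fact 1 to the pentagon $A,T,T',D',D$, in this order, and denote the planar points by bars. The five sides keep their lengths. Since $\Phi$ is $1$-Lipschitz, $|\bar T\bar D|\geq|TD|>0$. Therefore the planar points satisfy \eqref{eq:before}.

Let $\bar A'$ be given by Proposition \ref{prop:plane}, and set $A'=\Phi(\bar A')$. The map $\Phi$ does not increase the distances from $\bar A'$ to $\bar A$, $\bar T'$, and $\bar D'$. Moreover, $|T'D'|=|\bar T'\bar D'|$, because this is a side of the pentagon. Thus $A'$ satisfies \eqref{eq:after}. $\square$

The strategy has two phases. Fix a sampling period $0<h<R$, and let $A_j,T_j,D_j$ be the locations of the agents at time $jh$.

\textit{Descent}. As long as $|A_jT_j|>h$, the Attacker spends the next period moving to a point $A_{j+1}$ that minimizes
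\begin{align}
  f_j(x)=\beta|xT_j|+\alpha|xD_j| \quad\text{subject to}\quad |A_jx|\leq h.  \label{eq:law}
\end{align}

\textit{Chase}. From the first sampling time at which $|A_jT_j|\leq h$, the Attacker runs along a shortest path to the point where it last observed the Target, observes the Target again, and repeats.

Each leg of the chase is at most $\alpha$ times as long as the previous one. Hence, in any arena, if $\alpha<1$, a chase that starts at range $\rho$ reaches the Target within time $\rho/(1-\alpha)$.

Note that in \eqref{eq:law} the range to each opponent is weighted by the speed of the \textit{other} opponent. The Attacker is drawn toward the Defender as well as toward the Target. In the open plane, the direction of steepest descent is the vector $n$ of \eqref{eq:I}.

\begin{theorem} \label{th:capture}
Let $X$ be a CAT(0) arena, let $0<\alpha<\beta$, and consider a position with $\kappa<1$. Define
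\begin{align}
  M=\Big(\frac{1-\alpha}{1-\kappa}\Big)^{p},\qquad p=\frac{\beta+\alpha}{\beta-\alpha}. \nonumber
\end{align}
For every $\varepsilon>0$ and all sufficiently small $h$, against all paths of $T$ and $D$, the strategy above reaches the Target by time $(M-1)L/(\alpha+\beta)+\varepsilon$. Up to and including the time at which it does so,
\begin{align}
  |T(t)D(t)|\geq\frac{L}{M}-\varepsilon,  \label{eq:sepTD}
\end{align}
and, if $\beta\geq1$,
\begin{align}
  |A(t)D(t)|\geq\frac{\beta-\kappa}{\beta-\alpha}\cdot\frac{L}{M}-\varepsilon.  \label{eq:sepAD}
\end{align}
In particular, if $\beta\geq1$, the Attacker can force capture whenever $\alpha<\bar\alpha$.
\end{theorem}
\textit{Proof}. Note that $\alpha<\kappa<1$. Let $N\geq1$ be the index at which the chase starts, with $N=\infty$ if it never does. Put $L_j=|T_jD_j|$. We show by induction that, for $0\leq j<N$,
\begin{align}
  L_j>0,\qquad \alpha<k_j:=\frac{f_j(A_{j+1})}{L_j}\leq\kappa,  \label{eq:kj}
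\end{align}
and that, for $1\leq j<N$,
\begin{align}
  1-k_j\geq(1-k_{j-1})\Big(1+\frac{(\beta-\alpha)h}{L_j}\Big).  \label{eq:growth}
\end{align}

For $j<N$ we have $|A_jT_j|>h$, so $A_{j+1}\neq T_j$ and
\begin{align}
  f_j(A_{j+1})\geq\alpha L_j+(\beta-\alpha)|A_{j+1}T_j|>\alpha L_j. \nonumber
\end{align}
This gives $k_j>\alpha$ as soon as $L_j>0$. The case $j=0$ now follows from $f_0(A_1)\leq f_0(A_0)=\kappa L$.

Let $1\leq j<N$ and write $k=k_{j-1}$. Apply Proposition \ref{prop:cat} with $A=A_j$, $T=T_{j-1}$, $D=D_{j-1}$, $T'=T_j$, and $D'=D_j$. It gives a point $Y$ with
\begin{align}
  |A_jY|\leq kh,\qquad f_j(Y)\leq kL_j. \nonumber
\end{align}
Since $|A_jT_j|>h$, we have $|YT_j|>(1-k)h>0$. In particular $f_j(Y)>0$, so $L_j>0$. Let $Z$ be the point at distance $(1-k)h$ from $Y$ on the shortest path from $Y$ to $T_j$. Then $|A_jZ|\leq h$, and so
\begin{align}
  f_j(A_{j+1})\leq f_j(Z)\leq kL_j-(\beta-\alpha)(1-k)h. \nonumber
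\end{align}
This is \eqref{eq:growth}. It implies $k_j\leq k\leq\kappa$, which completes the induction.

Let $v=\alpha+\beta$. Bernoulli's inequality gives $1+vq\leq(1+(\beta-\alpha)q)^p$ for $q\geq0$. Multiplying the inequalities \eqref{eq:growth} and using \eqref{eq:kj}, we obtain
\begin{align}
  \prod_{i=1}^{j}\Big(1+\frac{vh}{L_i}\Big)\leq\Big(\frac{1-k_j}{1-k_0}\Big)^p\leq M,\quad j<N.  \label{eq:product}
\end{align}
We bound this product from below in two ways.

First, $L_{i-1}\leq L_i+vh$, so the product is at least $L/L_j$. Hence
\begin{align}
  L_j\geq L/M,\qquad j<N.  \label{eq:Lj}
\end{align}
Second, $L_i\leq L+ivh$, so the product is at least $(L+(j+1)vh)/(L+vh)$. Hence $N$ is finite and
\begin{align}
  Nh\leq(M-1)L/v+Mh. \nonumber
\end{align}
The chase takes at most $h/(1-\alpha)$ more, which proves the time bound.

Next, the triangle inequality gives
\begin{align}
  \beta L_j\leq f_j(A_{j+1})+(\beta-\alpha)|A_{j+1}D_j|. \nonumber
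\end{align}
By \eqref{eq:kj} it follows that
\begin{align}
  |A_{j+1}D_j|\geq\frac{\beta-\kappa}{\beta-\alpha}L_j,\qquad j<N.  \label{eq:rj}
\end{align}
Every time up to the end of the chase is within $h'=h+h/(1-\alpha)$ of both $jh$ and $(j+1)h$, for some $j<N$. Therefore \eqref{eq:Lj} and \eqref{eq:rj} give \eqref{eq:sepTD} and \eqref{eq:sepAD} once $(1+\beta)h'\leq\varepsilon$. If $\beta\geq1$, the right side of \eqref{eq:sepAD} is positive for small $\varepsilon$, so the Attacker wins. $\square$

By \eqref{eq:sepAD}, the strategy also defeats a Defender with a sufficiently small positive capture radius. The theorem gives the exact critical speed ratio when the walls avoid one quadrilateral, however they may cut through the two Apollonius circles.

\begin{proposition} \label{prop:exact}
Let $X$ be a simply connected polygonal region and let $\beta>1$. Compute $\bar\alpha$ from the Euclidean distances of a position, suppose that $\bar\alpha>0$, and let $I$ be the point \eqref{eq:I} for $\alpha=\bar\alpha$. If the convex hull of $A,T,D,I$ lies in the interior of $X$, then $\alpha^*=\bar\alpha$.
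\end{proposition}
\textit{Proof}. The three distances in $X$ are the Euclidean ones, so $\alpha^*\geq\bar\alpha$ by Theorem \ref{th:capture}. The point \eqref{eq:I} depends continuously on $\alpha$. For $\alpha$ slightly larger than $\bar\alpha$ the convex hull still lies in $X$, and this point is a rendezvous point by Proposition \ref{prop:point}. $\square$

\section{Arenas That Favor Target Survival} \label{sec:converse}
We say that the \textit{capture guarantee} holds in $X$ for the speeds $(\alpha,\beta)$ if the Attacker can force capture from every position with $\alpha<\bar\alpha$. To refute it, it suffices to find a position that has a rendezvous point and satisfies $L>\beta R+\alpha r$.

\subsection{Polyhedral and Riemannian Arenas}

\begin{proposition} \label{prop:local}
If the capture guarantee holds in an arena for one pair $0<\alpha<1<\beta$, then every locally shortest path in the arena is a shortest path.
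\end{proposition}
\textit{Proof}. Suppose that a locally shortest path of length $\ell$ is not shortest. Let $s$ be the supremum of the numbers $s'$ such that all its subarcs of length at most $s'$ are shortest. Compactness gives $s>0$, and continuity gives $s<\ell$. Since $\beta>\max\{1,\beta-\alpha\}$, we can choose $\tau$ with
\begin{align}
  \max\{1,\beta-\alpha\}\,\tau<s<\beta\tau\leq\ell. \nonumber
\end{align}
Some subarc $c:[0,\beta\tau]\to X$, parametrized by length, is not shortest. Let $D=c(0)$ and $I=c(\beta\tau)$. Choose $\tau'<\tau$ so close to $\tau$ that $|DI|<\beta\tau'$ and $\beta\tau-\alpha\tau'<s$. For $\tau'<\sigma<\tau$, set
\begin{align}
  A=c(\beta\tau-\sigma),\qquad T=c(\beta\tau-\alpha\tau'). \nonumber
\end{align}

The arc from $A$ to $I$ has length $\sigma<s$, so $|AI|=\sigma$ and $|TI|=\alpha\tau'$. Thus $I$ is a rendezvous point. The arc from $D$ to $T$ is also shortest, so $L=\beta\tau-\alpha\tau'$, $R=\sigma-\alpha\tau'$, and $r=\beta\tau-\sigma$. Therefore
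\begin{align}
  L-\beta R-\alpha r=\ &\beta(1-\alpha)(\tau-\tau') \nonumber\\
  &-(\beta-\alpha)(\sigma-\tau'). \nonumber
\end{align}
This is positive for $\sigma$ close to $\tau'$, a contradiction. $\square$

\begin{theorem} \label{th:converse}
Let $X$ be a polyhedral arena or a complete connected Riemannian manifold without boundary. Fix any $0<\alpha<1<\beta$. The capture guarantee holds in $X$ for $(\alpha,\beta)$ if and only if $X$ is CAT(0). In the polyhedral case, it holds if and only if shortest paths are unique.
\end{theorem}
\textit{Proof}. Sufficiency is Theorem \ref{th:capture}, and the last statement follows from the first by Fact 2. Assume that the guarantee holds. By Proposition \ref{prop:local}, locally shortest paths are shortest.

\textit{Polyhedral case}. There is no isometrically embedded circle, because an arc longer than half of it would be locally shortest but not shortest. By Fact 2 it remains to verify the link condition.

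Suppose it fails, and let $S$ be a simplex of largest dimension whose link is not CAT(1). The vertex links of this link are links of larger simplices, so they are CAT(1). By Fact 2 the link of $S$ contains an isometrically embedded circle of length $\theta<2\pi$. Near an interior point of $S$, the arena is isometric to the product of $\mathbb{R}^{\dim S}$ and the Euclidean cone over the link. Hence it contains an isometric copy of a neighborhood of the tip of a flat cone of total angle $\theta$.

In this neighborhood take a straight segment that avoids the tip and sweeps an angle strictly between $\theta/2$ and $\pi$ around it. The segment is locally shortest. The angular distance between its endpoints is at most $\theta/2$, so by the law of cosines it is not shortest. This is a contradiction.

\textit{Riemannian case}. Every nontrivial homotopy class of loops at a point contains a geodesic loop, which is not a shortest path. Hence $X$ is simply connected. By the Cartan--Hadamard theorem \cite[II.1A.6, II.4.1]{BH}, it suffices to show that the sectional curvature is nonpositive.

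Suppose that a tangent plane at $o\in X$ has curvature $K>0$. In this plane take a nondegenerate triangle $A,T,D$ with $R=1-\alpha$ and $r=L=\beta$, so that $\kappa=1$. Place it so that the point $I$ of Proposition \ref{prop:point} is the origin. Then $|A|=\tau$, $|T|=\alpha\tau$, and $|D|=\beta\tau$. Equality holds in \eqref{eq:ptolemy}, so the four points lie on a circle, of diameter $\Delta$ say.

For $x,y$ in the tangent plane, the standard expansion in normal coordinates gives the squared distance between $\exp_o(\varepsilon x)$ and $\exp_o(\varepsilon y)$ as
\begin{align}
  \varepsilon^2|x-y|^2-\tfrac13K\varepsilon^4|x\wedge y|^2+O(\varepsilon^5). \nonumber
\end{align}
For distinct $x,y\in\{A,T,D\}$ the law of sines gives $|x\wedge y|=|x||y||x-y|/\Delta$. The distance is therefore
\begin{align}
  \varepsilon|x-y|\Big(1-\frac{K\varepsilon^2|x|^2|y|^2}{6\Delta^2}\Big)+O(\varepsilon^4). \nonumber
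\end{align}
Put the agents at $\exp_o(\varepsilon A)$, $\exp_o(\varepsilon T)$, and $\exp_o(\varepsilon D)$. For this position, $L-\beta R-\alpha r$ equals
\begin{align}
  \frac{K\tau^4}{6\Delta^2}\,\alpha\beta(1-\alpha)(\alpha+\beta^2)\,\varepsilon^3+O(\varepsilon^4), \nonumber
\end{align}
which is positive for small $\varepsilon$. Each agent needs exactly the time $\varepsilon\tau$ to reach $o$. Now move the Attacker slightly farther from $o$ along its radial geodesic. The inequality $L>\beta R+\alpha r$ persists and $o$ becomes a rendezvous point, a contradiction. $\square$

\subsection{Polygonal Regions with and without Holes}
We now determine how much of the guarantee is lost when the region has a hole. Define
\begin{align}
  \underline{\alpha}=\frac{L-\beta R}{L+R}.  \label{eq:alphalow}
\end{align}
If $L>\beta R$, then $\underline{\alpha}\leq\bar\alpha$, with equality only when $r=L+R$. Both numbers depend only on $\beta$ and the ratios of the distances.

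\begin{theorem} \label{th:holes}
Let $\beta>1$, and let $R,r,L>0$ satisfy the triangle inequalities and $L>\beta R$. Consider the positions whose distances are proportional to $(R,r,L)$. In any arena, each such position has $\alpha^*\geq\underline{\alpha}$. In a polygonal region $X$, the minimum over these positions is
\begin{align}
  \min\alpha^*=
  \begin{cases}
    \bar\alpha & \text{if $X$ is simply connected},\\
    \underline{\alpha} & \text{otherwise}.
  \end{cases} \nonumber
\end{align}
\end{theorem}
\textit{Proof}. We rescale $(R,r,L)$ as needed. Let the Attacker chase from the start. It reaches the Target at a time $t_c\leq R/(1-\alpha)$. Suppose that it meets the Defender at a time $t\leq t_c$. Going from $D(0)$ to $T(0)$ along the paths of $D$, $A$, and $T$, we find
\begin{align}
  L\leq\beta t+(t_c-t)+\alpha t_c\leq\frac{(\alpha+\beta)R}{1-\alpha}. \nonumber
\end{align}
This implies $\alpha\geq\underline{\alpha}$, which proves the first statement.

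If $X$ is simply connected, then $\alpha^*\geq\bar\alpha$ by Theorem \ref{th:capture}. By Proposition \ref{prop:exact}, equality holds for a small Euclidean triangle of the given shape near an interior point of $X$.

If $X$ is not simply connected, it contains an isometrically embedded circle. Rescale so that its length is $R+r+L$. Place the agents on it so that the arcs $AT$, $TD$, $DA$ have lengths $R$, $L$, $r$. By the triangle inequalities, these are also their distances. Let $\tau=L/(\alpha+\beta)$, and let $I$ be the point of the arc $TD$ with $|TI|=\alpha\tau$ and $|DI|=\beta\tau$. Then
\begin{align}
  |AI|=\min\{R+\alpha\tau,\ r+\beta\tau\}. \nonumber
\end{align}
The second term always exceeds $\tau$. The first exceeds $\tau$ exactly when $\alpha>\underline{\alpha}$. In that case $I$ is a rendezvous point, so this position has $\alpha^*=\underline{\alpha}$. $\square$

Thus the minimum does not depend on the number or the shapes of the holes. A single hole already produces the least value possible in any arena.

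\subsection{General Arenas}
Consider finally the \textit{rescue game}, in the spirit of \cite{Oyler16}. The Defender does not intercept, and the Attacker wins if it reaches the Target strictly before the Defender does. Here we also admit $\beta\leq1$. We use Xu's theorem \cite[Thm.~1.2]{Xu26}: a locally compact geodesic space in which \eqref{eq:ptolemy} holds for all quadruples is CAT(0).

\begin{theorem} \label{th:rescue}
An arena is CAT(0) if and only if, for all $0<\alpha<\beta$, the Attacker can force a win in the rescue game from every position with $\beta R+\alpha r<L$.
\end{theorem}
\textit{Proof}. In a CAT(0) arena the Attacker wins by Theorem \ref{th:capture} and \eqref{eq:sepTD}. In any other arena, Xu's theorem gives points $A,T,D,I$ that violate \eqref{eq:ptolemy}. They are necessarily distinct, and by symmetry we may assume $|TI|\leq|DI|$. Choose $\alpha<\beta$ slightly larger than $|TI|/|AI|$ and $|DI|/|AI|$, respectively. Then $\beta R+\alpha r<L$, which also gives $\alpha<1$. The point $I$ satisfies \eqref{eq:rendezvous}, so $T$ and $D$ can meet there before the Attacker reaches the Target. $\square$

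\section{Examples} \label{sec:examples}
\textit{Example 1. Walls and an island}. Example 2 of \cite{Garcia15} has $\beta=1/0.93$, $R\approx3.962$, $r=12$, and $L\approx9.492$, so that $\bar\alpha\approx0.436$. With these shortest path distances, a Target slower than $\bar\alpha$ is captured in every simply connected polygonal region. For $\alpha=0.25$ we calculate $\kappa\approx0.765$ and $M\approx6.44$. By \eqref{eq:sepAD}, the Attacker can then stay more than $0.55$ away from the Defender.

Now place the agents, at the same distances, on the shore of a convex polygonal island of perimeter $R+r+L$. The shore is an isometrically embedded circle, because nearest point projection onto the island does not increase lengths. By the proof of Theorem \ref{th:holes}, the critical speed ratio falls to $\underline{\alpha}\approx0.389$.

\textit{Example 2. Arrival times do not decide the game}. In a CAT(0) arena, Ptolemy's inequality shows at once that a position with $\kappa<1$ has no rendezvous point. This alone would not prove Theorem \ref{th:capture}, because the Target can survive without one.

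Let $X$ be the half-plane $y\geq0$ together with a dead end, the segment from $O=(0,0)$ to $(0,-4)$. This region is simply connected. Take $\alpha=0.8$, $\beta=2$, $T=(0,-4)$, $A=(0,11)$, and $D=(0,28)$.

Every point $I$ of the dead end has $|DI|>2|AI|$, so it is not a rendezvous point. Suppose that $I$ is a rendezvous point in the half-plane, and put $\tau=|AI|$ and $\rho=|OI|$. Then $\rho<0.8(\tau-5)$ and $\tau^2\leq121+\rho^2$, which force $\tau<13$ and $\rho<6.4$. Stewart's identity for the collinear points $O,A,D$, together with $|DI|<2\tau$, gives
\begin{align}
  5236&=17\rho^2+11|DI|^2-28\tau^2 \nonumber\\
  &<17\rho^2+16\tau^2<3401, \nonumber
\end{align}
a contradiction. Thus there is no rendezvous point.

Nevertheless, the Attacker cannot force capture. During the first five time units, let $T$ move to $O$ and $D$ move to $(0,18)$. The Attacker is then at a point $(x,y)$ with $y\geq6$. If $x\leq0$, the team heads for $(7.92,0)$, and otherwise for $(-7.92,0)$. The Target needs $9.9$ time units and the Defender less than $9.84$, while the Attacker needs more than $9.93$. This dilemma is a three-agent counterpart of the phenomenon found in \cite{Huang25}.

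\textit{Example 3. Walls can increase the miss distance}. The comparison with the plane does not extend to the payoff of \cite{Garcia15}, the range $|AT|$ at interception. Let $X$ consist of three rays joined at a point. Place $A$, $T$, $D$ on different rays, at distances $1$, $1$, $2$ from the junction, and take $\alpha=0.25$ and $\beta=2$. The Defender reaches the junction at time $1$ and then enters the Attacker's ray, while the Target runs outward. The range at interception is at least $1.25$.

In the plane, the same distances are realized by $A=(0,0)$, $D=(3,0)$, and $T=(2/3,4\sqrt2/3)$. The Target is outside the $DA$ Apollonius circle, which passes through $I=(0,\sqrt3)$. By \cite[Prop.~3]{Garcia15}, the planar value is at most $|TI|+\alpha|AI|<1.12$.

\section{Conclusions} \label{sec:concl}
The critical speed ratio \eqref{eq:alphabar}, evaluated with shortest path distances, guarantees capture against a fast Defender in every CAT(0) arena. Among polyhedral and complete Riemannian arenas it does so in no other. In a polygonal region, the best guarantee in terms of the ratios of the three distances is \eqref{eq:alphabar} if there is no hole and \eqref{eq:alphalow} if there is one.

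These results do not give the critical speed ratio of every position in a given region, and Example 2 shows that it cannot be computed from arrival times alone. We also leave open whether Theorem \ref{th:converse}, for a fixed fast Defender, extends to all arenas.

\end{document}
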